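\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Lor}{\mathbb{L}}
\newcommand{\COP}{\mathrm{COP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{On Semidefinite Tests for Strong Second-Order Conditions\\ and Copositivity over Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In nonlinear semidefinite programming, squared-variable reformulations detect a weak second-order condition, which is a linear matrix inequality in the Hessian of the objective. The strong condition requires a quadratic form to be nonnegative on a cone. We determine when such a requirement defines a spectrahedral shadow, that is, when it can be written as a linear matrix inequality with auxiliary variables. The quadratic forms nonnegative on a symmetric cone make up a spectrahedral shadow if and only if the cone is an orthant of dimension at most four, a second-order cone, or the product of a second-order cone and a half-line. These are also exactly the cones for which every such form becomes a sum of squares in squared variables. The new cases have rank three or four and include the $3\times3$ positive semidefinite cone. It follows that, for one matrix constraint satisfying transversality, the Hessians that meet the strong condition form a spectrahedral shadow if and only if strict complementarity fails by at most two in rank. We also show that the lifted convex hull of a ball of dimension at least four, cut by two half-spaces whose boundaries cross inside it, is not a spectrahedral shadow.
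\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f:\R^n\to\R$ and $C:\R^n\to\Sym^d$ be twice continuously differentiable, and suppose that $x$, with multiplier $\Lambda$, satisfies the first-order conditions for
\begin{equation}\label{eq:nsdp}\tag{NSDP}
\min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad C(x)\succeq0 .
\end{equation}
Two second-order necessary conditions are in use at such a point. Both concern the same quadratic form, the Hessian of the Lagrangian plus a curvature term. The weak condition (2NC) asks that this form be nonnegative on a subspace. The strong condition (s2NC) asks that it be nonnegative on the critical cone. The difference between them is measured by the \emph{complementarity gap}
\[
r:=d-\rank C(x)-\rank\Lambda .
\]
They agree when $r=0$. Under the usual transversality condition, the critical cone is isomorphic to the product of a subspace and $\Sym^r_+$.

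Ding and Wright \cite{DW25} proved that 2NC is exactly the second-order condition of the squared-variable reformulation, in which the constraint becomes $C(x)=FF^\top$. They work with 2NC because it is easy to check, and they point out that s2NC can be intractable. Yet it is s2NC whose strict version guarantees a local minimizer. The intractability concerns problems in which $r$ grows, and it says nothing about a small gap. One may therefore hope that some richer device, such as another factorization, more slack variables, or a sum-of-squares certificate of fixed degree, reduces s2NC to a semidefinite program whenever $r$ is fixed.

We decide when this is possible. A \emph{spectrahedral shadow}, or \emph{shadow} for short, is a linear image of the solution set of a linear matrix inequality. For a closed convex cone $K$ in a Euclidean space $E$, let
\begin{equation}\label{eq:cop}\tag{COP}
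\COP(K):=\{q:\ q\text{ is a quadratic form on }E,\ q\ge0\text{ on }K\}.
\end{equation}
Apart from a translation, the Hessians satisfying s2NC are the forms in $\COP(K)$, with $K$ the critical cone. So the question is for which $K$ this set is a shadow.

\paragraph{Main result}
A \emph{symmetric cone} is the cone of squares $\{y\circ y\}$ of a Euclidean Jordan algebra. Examples are the products of orthants, second-order cones $\Lor^n$, and positive semidefinite cones. Theorem~\ref{th:class} is the following classification.
\begin{quote}
For a symmetric cone $K$, the set $\COP(K)$ is a shadow if and only if $K$ is $\R^n_+$ with $n\le4$, or $\Lor^n$, or $\R_+\times\Lor^n$. For these cones, $q\in\COP(K)$ if and only if $q(y\circ y)$ is a sum of squares.
\end{quote}
Thus the plain squared-variable substitution gives an exact semidefinite test whenever any exact semidefinite test exists. The positive cases are classical, and cones of rank at least five were excluded earlier. Our contribution is to exclude all the remaining cones, which have rank three or four. It suffices to treat two of them, $\Sym^3_+$ and $\Sym^2_+\times\R^2_+$ (Theorems~\ref{th:s3} and~\ref{th:s2}).

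\underline{Second-Order Conditions.}
Fix the constraint, the point, and the multiplier in \eqref{eq:nsdp}. Theorem~\ref{th:s2nc} shows that the Hessians satisfying s2NC form a shadow if $r\le2$, and that under transversality they do not if $r\ge3$. The theorem also covers several matrix constraints. Under transversality, one block with gap two and two degenerate scalar inequalities already rule out a shadow, although four degenerate scalar inequalities do not. These statements are about exact tests in which the Hessian enters affinely. They are not hardness results, and they do not exclude approximate tests.

\paragraph{A Variant: Trust regions with two cuts}
The proof for $\Sym^2_+\times\R^2_+$ also applies to a ball in $\R^n$, $n\ge4$, cut by two half-spaces whose boundaries cross in its interior. Theorem~\ref{th:trs} says that the convex hull of the points $(x,xx^\top)$ over this set is not a shadow.

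\subsection{Related work}\label{sec:related}

We review second-order conditions, the known cases of the classification, and the origins of our method.

\paragraph{Second-order conditions}
The strong condition and its curvature term are developed in \cite{Sha97,BS00}, and the weak condition in \cite{For00}. Louren\c{c}o, Fukuda, and Fukushima \cite{LFF18} relate them to symmetric squared slacks under strict complementarity and transversality. The correspondence in \cite{DW25} needs neither assumption, but concerns 2NC only. Murty and Kabadi \cite{MK87} showed that testing copositivity, and hence s2NC, is co-NP-hard when the number of degenerate constraints is part of the input.

\paragraph{Copositive cones}
Semidefinite descriptions of $\COP(K)$ are given by the S-lemma \cite{PT07} for $\Lor^n$, by Sturm and Zhang \cite{SZ03} for a second-order cone with one linear inequality, and by Diananda \cite{Dia62} for $\R^n_+$ with $n\le4$. Bodirsky, Kummer, and Thom \cite{BKT22} proved that $\COP(\R^n_+)$ is not a shadow for $n\ge5$. The closest work to ours is that of Nishijima \cite{Nis26a}, who extends this result to symmetric cones of rank at least five by reducing to the orthant. That reduction is unavailable in rank three or four, where $\R^5_+$ is not a section of the cone. Nishijima \cite{Nis26b} also classifies the symmetric cones for which the dual of $\COP(K)$ is facially exposed. Forms on $\Sym^3$ built from the adjugate matrix appear there, and we do not claim that the copositive form \eqref{eq:q1} below is itself new. Hierarchies that approximate $\COP(K)$ are compared in \cite{NT24}.

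\paragraph{Obstructions to semidefinite representation}
Scheiderer \cite{Sch18} showed that a semidefinite representation gives sum-of-squares certificates from one finite-dimensional space of functions, and obtained contradictions by expanding these functions at a general point. We use the formulation with semialgebraic functions found in Fawzi \cite{Faw21}; see also \cite{GPT13}. For sparse polynomials on an orthant, \cite{BKT22} gives an obstruction in terms of sums of squares with fractional exponents. Our Lemma~\ref{lem:limit} combines these two ideas: it has polynomial variables along a boundary stratum and fractional powers across it. Lemma~\ref{lem:sandwich} then reduces the existence of such a certificate to the existence of one scalar function lying between explicit bounds.

\subsection{Notation}\label{sec:notation}

We write $\Sym^d$ for the real symmetric matrices of order $d$, and $\Sym^d_+$ for its positive semidefinite cone. For $x=(x_0,\bar x)\in\R\times\R^{n-1}$ we set $J(x):=x_0^2-\|\bar x\|^2$ and $\Lor^n:=\{x:x_0\ge\|\bar x\|\}$. Note that $\Lor^2\cong\R^2_+$ and $\Lor^3\cong\Sym^2_+$. A \emph{section} of a cone is its intersection with a subspace. For $\eps>0$ and vectors $w,b$ of equal length, $\eps^wb$ has entries $\eps^{w_i}b_i$. For $s=(s_1,s_2)$ we abbreviate
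\[
\sigma:=s_1+s_2,\qquad \delta:=s_1-s_2 .
\]
A \emph{fractional polynomial} is a function on $\R^k\times(0,\infty)^2$ that is a finite real linear combination of monomials $b^\beta s^\alpha$, with $\beta\in\mathbb{Z}_{\ge0}^k$ and $\alpha\in\mathbb{Q}^2$. Distinct monomials are linearly independent.

Shadows are closed under affine images and preimages, finite intersections and sums, closures, conic hulls, and duality \cite{NP23}. Restricting forms to the span of $K$ therefore shows that the choice of ambient space does not affect whether $\COP(K)$ is a shadow. Basic facts on semialgebraic functions are taken from \cite{BCR98}, and those on symmetric cones from \cite{FK94}.

\subsection{Outline}\label{sec:outline}

Section~\ref{sec:obs} develops the obstruction. Section~\ref{sec:sym} applies it to the two small cones, proves the classification, and treats the trust-region problem. Section~\ref{sec:s2nc} returns to second-order conditions. Appendix~\ref{app:A} proves an expansion lemma for semialgebraic functions, and Appendix~\ref{app:B} gives a short proof of the known description of $\COP(\R_+\times\Lor^n)$.

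\section{An obstruction to semidefinite representation}\label{sec:obs}

In Section~\ref{sec:limit} we show that if $\COP(K)$ is a shadow, then certain limits of copositive forms are sums of squares of fractional polynomials. Section~\ref{sec:sandwich} gives a necessary condition for such a representation that can be checked by hand. Throughout, $K$ is a closed convex semialgebraic cone.

\subsection{Boundary limits are sums of squares}\label{sec:limit}

The limits in question are obtained by magnifying a parametrized piece of $K$.

\begin{definition}[Boundary limit]\label{def:limit}
A function $H$ on $\R^k\times(0,\infty)^2$ is a \emph{boundary limit} of $\COP(K)$ if there is a semialgebraic map $\Xi:\R^k\times(0,\infty)^2\to K$ with the following property. For every $b^0\in\R^k$ and every pair $\omega$ of positive integers, there are $w\in(0,\infty)^k$ and forms $q_\eps\in\COP(K)$, $0<\eps<1$, such that
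\begin{equation}\label{eq:limit}
\lim_{\eps\downarrow0}\ q_\eps\big(\Xi(b^0+\eps^wb,\ \eps^\omega s)\big)=H(b,s)\qquad\text{for all }(b,s).
\end{equation}
\end{definition}

We need two technical results. The first is known \cite{Sch18,Faw21}, and we include its proof for completeness.

\begin{lemma}\label{lem:roots}
If $\COP(K)$ is a shadow, there is a finite-dimensional space of semialgebraic functions on $K$ such that every $q\in\COP(K)$ is, on $K$, a sum of squares of functions in this space.
\end{lemma}

\begin{proof}
Write $\COP(K)=\{\pi(u):A_0+A(u)\succeq0\}$ with $\pi$ and $A$ linear. Since $\COP(K)$ is a closed cone, it also equals $\{\pi(u):\lambda A_0+A(u)\succeq0,\ \lambda\ge0\}$. After renaming, we may thus take $A_0=0$. Restrict $u$ to the span of the feasible set, and restrict the matrices $A(u)$ to the range of the matrix at a relative interior point. We may then assume that $A(u)\succ0$ for some $u$.

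For $x\in K$, the linear function $u\mapsto\pi(u)(x)$ is nonnegative whenever $A(u)\succeq0$. By conic duality there is $Z(x)\succeq0$ with $\pi(u)(x)=\ip{A(u)}{Z(x)}$ for all $u$. By semialgebraic choice, we can take $Z$ to be semialgebraic. If $q=\pi(u)$ with $A(u)\succeq0$, then
\[
q(x)=\big\|A(u)^{1/2}Z(x)^{1/2}\big\|_F^2 .
\]
Hence the span of the entries of $Z^{1/2}$ has the required property.
\end{proof}

The second is a consequence of the Abhyankar--Jung theorem and is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:expand}
Let finitely many semialgebraic functions $\phi_i$ on $\R^k\times(0,\infty)^2$ be given. There are $b^0\in\R^k$, $\rho>0$, and integers $N\ge1$, $a\ge0$, $e\ge0$ with the following property. Put
\[
s(t):=(t_1^N,\ t_1^{aN}t_2^N),\qquad U:=(-\rho,\rho)^k\times(0,\rho)^2 .
\]
Then each function $(t_1t_2)^e\phi_i(b^0+y,s(t))$ agrees on $U$ with a real power series in $(y,t)$ that converges absolutely on $(-\rho,\rho)^{k+2}$.
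\end{lemma}

Together they give the main lemma of this subsection.

\begin{lemma}\label{lem:limit}
If $\COP(K)$ is a shadow, then every boundary limit of $\COP(K)$ is a sum of squares of fractional polynomials.
\end{lemma}

\begin{proof}
Let $H$ and $\Xi$ be as in Definition~\ref{def:limit}. Compose a basis of the space in Lemma~\ref{lem:roots} with $\Xi$, and apply Lemma~\ref{lem:expand} to the resulting functions $\phi_i$. Let $\mathcal V$ be the space of functions on $U$ spanned by the $\phi_i(b^0+y,s(t))$. Set $\omega:=(N,(a+1)N)$, so that $s(\eps t)=\eps^\omega s(t)$. Take $w$ and $q_\eps$ from Definition~\ref{def:limit} for this $b^0$ and $\omega$. We may assume $\mathcal V\ne\{0\}$, since otherwise $H=0$.

\smallskip\noindent\underline{\textbf{The rescaled functions converge.}}
Give $y_i$ the weight $w_i$, and give $t_1,t_2$ the weight $1$. Each nonzero $\psi\in\mathcal V$ is a series in $(y,t)$ whose exponents are bounded below. All weights are positive, so the series has a least weight, called its order, and only finitely many terms have that weight. Their sum is the initial part of $\psi$.

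The order defines a filtration of the finite-dimensional space $\mathcal V$. Choose a basis $\psi_1,\dots,\psi_p$ adapted to this filtration, with orders $\lambda_1,\dots,\lambda_p$. Then the initial parts are linearly independent. Let $\Psi_0$ be the vector of these initial parts, and put
\[
\Psi_\eps(y,t):=\big(\eps^{-\lambda_j}\psi_j(\eps^wy,\eps t)\big)_{j=1}^p .
\]
For each fixed $(y,t)\in\R^k\times(0,\infty)^2$, this vector is defined for all small $\eps$. By absolute convergence, it tends to $\Psi_0(y,t)$.

\smallskip\noindent\underline{\textbf{The Gram matrices stay bounded.}}
By Lemma~\ref{lem:roots}, there are matrices $G_\eps\succeq0$, into which we absorb the factors $\eps^{\lambda_j}$, such that
\begin{equation}\label{eq:gram}
q_\eps\big(\Xi(b^0+\eps^wy,\ \eps^\omega s(t))\big)=\Psi_\eps(y,t)^\top G_\eps\Psi_\eps(y,t)
\quad\text{whenever }(\eps^wy,\eps t)\in U .
\end{equation}
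Choose $p$ points at which the values of $\Psi_0$ form the columns of an invertible matrix $M_0$. Let $M_\eps$ be the corresponding matrix for $\Psi_\eps$. By \eqref{eq:limit} and \eqref{eq:gram}, the diagonal of the positive semidefinite matrix $M_\eps^\top G_\eps M_\eps$ converges. Since $M_\eps\to M_0$, the matrices $G_\eps$ are bounded as $\eps\downarrow0$, and so they have a limit point $G\succeq0$. Passing to the limit in \eqref{eq:gram} gives
\[
H(y,s(t))=\Psi_0(y,t)^\top G\,\Psi_0(y,t)\qquad\text{on }\R^k\times(0,\infty)^2 .
\]
The map $t\mapsto s(t)$ is a bijection of $(0,\infty)^2$, with $t_1=s_1^{1/N}$ and $t_2=s_1^{-a/N}s_2^{1/N}$. Hence the entries of $\Psi_0$ are fractional polynomials in $(y,s)$.
\end{proof}

\subsection{Reduction to a scalar function}\label{sec:sandwich}

Our boundary limits will all have the form
\begin{equation}\label{eq:H}
H(b,s)=m(b)^2+2\ell(b,s)+Q(s),\qquad m(b):=\|b\|^2-1,
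\end{equation}
where $\ell$ is linear in $s$ and a polynomial of degree at most two in $b$, and $Q$ is a quadratic form. For any function $\zeta(s)$ we can write
\[
H=(m+\zeta)^2+2(\ell-\zeta m)+(Q-\zeta^2).
\]
So $H\ge0$ if the last two terms are nonnegative. The next lemma shows that every sum-of-squares representation produces such a $\zeta$, and that this $\zeta$ has a very restricted form.

\begin{lemma}\label{lem:sandwich}
Suppose that the function \eqref{eq:H} is a sum of squares of fractional polynomials. Then there is a finite sum
\begin{equation}\label{eq:zeta}
\zeta(s)=\sum_{\theta\in[0,1]\cap\mathbb Q}c_\theta\,s_1^{1-\theta}s_2^{\theta}
\end{equation}
such that
\begin{equation}\label{eq:sandwich}
\zeta(s)^2\le Q(s)\quad\text{and}\quad \ell(b,s)-\zeta(s)m(b)\ge0\qquad\text{for all }(b,s)\in\R^k\times(0,\infty)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $H=\|g\|^2$, where $g$ is a vector of fractional polynomials. We first use the Newton polytope argument of \cite{Rez78}. If $(\beta,\alpha)$ is a vertex of the convex hull of the exponents occurring in $g$, then $2(\beta,\alpha)$ occurs in $H$, because its coefficient is the squared norm of a nonzero vector. The exponents of $H$ satisfy $\alpha\ge0$ and $|\beta|+2(\alpha_1+\alpha_2)\le4$. Hence all exponents of $g$ satisfy
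\[
\alpha\ge0,\qquad |\beta|+2(\alpha_1+\alpha_2)\le2 .
\]
Split $g=\sum_\gamma g_\gamma$ into parts homogeneous of degree $\gamma\in[0,1]$ in $s$. Then $g_0$ does not depend on $s$ and has degree at most two in $b$. Each $g_\gamma$ with $\gamma>0$ is affine in $b$. The entries of $g_1$ have the form \eqref{eq:zeta}. We now compare degrees in $s$ in the identity $H=\|g\|^2$.

\smallskip\noindent\underline{\textbf{Degree zero.}}
We have $\|g_0\|^2=m^2$, so $g_0$ vanishes on the unit sphere. A polynomial of degree at most two that vanishes there is a constant multiple of $m$. Thus $g_0=mv$ for a constant unit vector $v$.

\smallskip\noindent\underline{\textbf{Degrees between zero and one.}}
Suppose that $g_\gamma\neq0$ for some $\gamma\in(0,\frac12)$, and take the least such $\gamma$. Since $H$ has no terms of degree $2\gamma$,
\[
0=\|g_\gamma\|^2+2m\ip{v}{g_{2\gamma}} .
\]
For each $s$, the affine function $g_\gamma(\cdot,s)$ therefore vanishes on the unit sphere, and so it is zero. This is a contradiction. Hence $g_\gamma=0$ for $0<\gamma<\frac12$.

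\smallskip\noindent\underline{\textbf{Degrees one and two.}}
These now give
\[
2\ell=\|g_{1/2}\|^2+2m\ip{v}{g_1},\qquad Q=\|g_1\|^2 .
\]
The function $\zeta:=\ip{v}{g_1}$ satisfies \eqref{eq:zeta} and \eqref{eq:sandwich}.
\end{proof}

\section{Copositivity over symmetric cones}\label{sec:sym}

We treat the two small cones in Section~\ref{sec:two} and deduce the classification in Section~\ref{sec:class}. Section~\ref{sec:trs} contains the application to trust regions.

\subsection{The cones $\Sym^3_+$ and $\Sym^2_+\times\R^2_+$}\label{sec:two}

For $\Sym^3_+$ we use the following analog of the Horn form $(\sum_ix_i)^2-4\sum_ix_ix_{i+1}$ on $\R^5_+$, in which indices are taken modulo five:
\begin{equation}\label{eq:q1}
q_1(X):=(\tr X)^2-4(X_{11}X_{22}-X_{12}^2)-4X_{13}^2-4X_{23}^2 .
\end{equation}

\begin{theorem}\label{th:s3}
The set $\COP(\Sym^3_+)$ is not a spectrahedral shadow.
\end{theorem}

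\begin{proof}
\underline{\textbf{The form $q_1$ is copositive.}}
Let $X=\begin{bmatrix}A&z\\z^\top&c\end{bmatrix}\succeq0$, and let $a_1\ge a_2\ge0$ be the eigenvalues of $A\in\Sym^2$. From $zz^\top\preceq cA$ we get $\|z\|^2\le ca_1$. Therefore
\[
4(\det A+\|z\|^2)\le4a_1(a_2+c)\le(a_1+a_2+c)^2,
\]
which says that $q_1(X)\ge0$.

\smallskip\noindent\underline{\textbf{A boundary limit.}}
For $b\in\R^2$, put $u:=(b_1,b_2,1)^\top$ and
\[
\Xi(b,s):=uu^\top+\diag(s_1,s_2,0).
\]
Given $b^0$ and $\omega$, take $w:=\omega/2$ and
\[
R_\eps:=\begin{bmatrix}\eps^{w_1}&0&b^0_1\\0&\eps^{w_2}&b^0_2\\0&0&1\end{bmatrix}.
\]
Then $R_\eps\Xi(b,s)R_\eps^\top=\Xi(b^0+\eps^wb,\eps^\omega s)$. The forms $q_\eps(X):=q_1(R_\eps^{-1}XR_\eps^{-\top})$ are copositive, so $H:=q_1\circ\Xi$ is a boundary limit. Explicitly,
\begin{align*}
H(b,s)&=(\|b\|^2+1+\sigma)^2-4(s_1s_2+s_2b_1^2+s_1b_2^2)-4\|b\|^2\\
&=m(b)^2+2\big[\sigma+\delta(b_1^2-b_2^2)\big]+\delta^2 .
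\end{align*}

\smallskip\noindent\underline{\textbf{No function $\zeta$ exists.}}
Suppose that $\COP(\Sym^3_+)$ is a shadow. Lemmas~\ref{lem:limit} and~\ref{lem:sandwich} give a function \eqref{eq:zeta} with $\zeta^2\le\delta^2$ and
\[
(\sigma+\zeta)+(\delta-\zeta)b_1^2+(-\delta-\zeta)b_2^2\ge0\qquad\text{for all }b\in\R^2 .
\]
The coefficients of $b_1^2$ and $b_2^2$ must be nonnegative, so $\zeta\le-|\delta|$. Together with $\zeta^2\le\delta^2$, this yields
\[
\zeta(s)=-|s_1-s_2| .
\]
But a function of the form \eqref{eq:zeta} is differentiable on $(0,\infty)^2$, a contradiction.
\end{proof}

For the second cone we use the form
\begin{equation}\label{eq:q2}
q_2(X,s):=X_{12}^2-16\sigma X_{12}+(5\sigma+4\delta)X_{11}+(5\sigma-4\delta)X_{22}+9\sigma^2+16\delta^2
\end{equation}
on $\Sym^2\times\R^2$. With Section~\ref{sec:trs} in mind, we prove the result for a family of cones. For a positive semidefinite quadratic form $\nu$ on $\R^2$, let
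\[
K_\nu:=\{(X,s)\in\Sym^2_+\times\R^2_+:\ \det X\ge\nu(s)\}.
\]
This is a closed convex cone, and $K_0=\Sym^2_+\times\R^2_+$.

\begin{theorem}\label{th:s2}
For every positive semidefinite quadratic form $\nu$ on $\R^2$, the set $\COP(K_\nu)$ is not a spectrahedral shadow. In particular, $\COP(\Sym^2_+\times\R^2_+)$ is not one.
\end{theorem}

\begin{proof}
For $s\in\R^2_+$ we have $|\delta|\le\sigma$. Define
\[
z_-(s):=8\sigma-\sqrt{25\sigma^2-16\delta^2},\qquad z_+(s):=\sqrt{9\sigma^2+16\delta^2}.
\]
For fixed $\sigma$, the difference $z_+-z_-$ is a concave function of $\delta^2$, and it vanishes at $\delta^2=0$ and at $\delta^2=\sigma^2$. Hence $z_-\le z_+$ on $\R^2_+$.

\smallskip\noindent\underline{\textbf{The form $q_2$ is copositive on $K_0$.}}
For $(X,s)\in K_0$, the arithmetic-geometric mean inequality and $X_{11}X_{22}\ge X_{12}^2$ give
\[
(5\sigma+4\delta)X_{11}+(5\sigma-4\delta)X_{22}\ge2\sqrt{25\sigma^2-16\delta^2}\,|X_{12}| .
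\]
Therefore $q_2\ge X_{12}^2-2z_-|X_{12}|+z_+^2\ge(|X_{12}|-z_+)^2\ge0$.

\smallskip\noindent\underline{\textbf{A boundary limit.}}
For $b\in\R$, put $u:=(1,b)^\top$, $e_2:=(0,1)^\top$, $T:=\begin{bmatrix}1&1\\-1&1\end{bmatrix}$, and
\[
\Xi(b,s):=\big(T(uu^\top+\nu(s)e_2e_2^\top)T^\top,\ s\big).
\]
The matrix component has determinant $4\nu(s)$, so $\Xi$ maps into $K_\nu$. Given $b^0$ and $\omega$, take $w:=\frac12$ and
\[
R_\eps:=T\begin{bmatrix}1&0\\b^0&\eps^{1/2}\end{bmatrix}T^{-1},\qquad
q_\eps(X,s):=q_2\big(R_\eps^{-1}XR_\eps^{-\top},\ \eps^{-\omega}s\big).
\]
Then $q_\eps\in\COP(K_0)\subseteq\COP(K_\nu)$, and
\[
q_\eps\big(\Xi(b^0+\eps^{1/2}b,\eps^\omega s)\big)
=q_2\big(T(uu^\top+\eps^{-1}\nu(\eps^\omega s)e_2e_2^\top)T^\top,\ s\big).
\]
Since $\omega_1,\omega_2\ge1$, we have $\nu(\eps^\omega s)=O(\eps^2)$. Also $Tu=(b+1,b-1)^\top$ and $m(b)=(b+1)(b-1)$. We obtain the boundary limit
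\[
H(b,s)=m(b)^2+\big[(5\sigma+4\delta)(b+1)^2+(5\sigma-4\delta)(b-1)^2-16\sigma m(b)\big]+z_+(s)^2 .
\]

\smallskip\noindent\underline{\textbf{No function $\zeta$ exists.}}
Suppose that $\COP(K_\nu)$ is a shadow. Lemmas~\ref{lem:limit} and~\ref{lem:sandwich} give a function \eqref{eq:zeta} with $|\zeta|\le z_+$ and
\[
(5\sigma+4\delta)(b+1)^2+(5\sigma-4\delta)(b-1)^2-2(8\sigma+\zeta)(b+1)(b-1)\ge0\qquad\text{for all }b\in\R .
\]
The ratio of $b+1$ to $b-1$ takes every real value except $1$. So this binary form in $(b+1,b-1)$ is positive semidefinite, and $(8\sigma+\zeta)^2\le25\sigma^2-16\delta^2$. It follows that
\[
z_-(s)\le-\zeta(s)\le z_+(s)\qquad\text{on }(0,\infty)^2 .
\]
Both bounds are smooth near $s=(1,0)$ and equal $5$ there. Hence
\[
\zeta(1,\tau)=\sum_\theta c_\theta\tau^\theta=-5+O(\tau)\qquad\text{as }\tau\downarrow0,
\]
which forces $c_0=-5$ and $c_\theta=0$ for $0<\theta<1$. The same argument near $s=(0,1)$ gives $c_1=-5$. But then $-\zeta(1,1)=10$, whereas $z_+(1,1)=6$.
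\end{proof}

\subsection{The classification}\label{sec:class}

The following elementary lemma transfers representations from one cone to another.

\begin{lemma}\label{lem:transfer}
Let $K\subseteq E$ be a closed convex cone for which $\COP(K)$ is a shadow. Then (i) $\COP(K\cap E')$ is a shadow for every subspace $E'$, and (ii) $\COP(\R^p\times K)$ is a shadow for every $p$.
\end{lemma}

\begin{proof}
(i) Let $P$ be the orthogonal projection onto $E'$, let $q$ be a form on $E'$ that is nonnegative on $K\cap E'$, and let $\eps>0$. By compactness of the set of unit vectors in $K$, the form
\[
q(Px)+\eps\|x\|^2+M\|x-Px\|^2
\]
lies in $\COP(K)$ for large $M$. Thus $\COP(K\cap E')$ is the closure of the image of $\COP(K)$ under restriction to $E'$.

(ii) We may assume that $K$ spans $E$. Suppose that $q(z,x)=z^\top Az+2z^\top Bx+q_0(x)$ is nonnegative on $\R^p\times K$. Then $A\succeq0$, and $Bx\in\range A$ for all $x\in K$, hence for all $x\in E$. So $q'(x):=\min_zq(z,x)$ is a quadratic form in $\COP(K)$, and $q-q'$ is positive semidefinite. Thus $\COP(\R^p\times K)$ is the sum of the positive semidefinite forms and $\COP(K)$.
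\end{proof}

Every Euclidean Jordan algebra is a direct sum of simple ones, and its cone of squares is the product of their cones. The simple algebras of rank one and two have cones $\R_+$ and $\Lor^n$, $n\ge3$. The others consist of Hermitian matrices of order at least three over the reals, complex numbers, or quaternions, or of order three over the octonions \cite{FK94}. We can now state the main theorem.

\begin{theorem}\label{th:class}
Let $K$ be the cone of squares of a nonzero Euclidean Jordan algebra. The following are equivalent.
\begin{enumerate}
\item[(a)] $\COP(K)$ is a spectrahedral shadow.
\item[(b)] For every $q\in\COP(K)$, the quartic form $q(y\circ y)$ is a sum of squares of quadratic forms.
\item[(c)] The decomposition of $K$ into simple factors is $\R^n_+$ with $n\le4$, or $\Lor^n$ with $n\ge3$, or $\R_+\times\Lor^n$ with $n\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
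\underline{\textbf{(a) yields (c).}}
Suppose first that $K$ has a simple factor of rank at least three. In that factor, the real symmetric matrices supported on the leading $3\times3$ block form a subalgebra, so $\Sym^3_+$ is a section of $K$. This contradicts Theorem~\ref{th:s3} and Lemma~\ref{lem:transfer}(i). Hence
\[
K=\R^i_+\times\Lor^{n_1}\times\dots\times\Lor^{n_j},\qquad n_1,\dots,n_j\ge3 .
\]
Each second-order factor has sections isomorphic to $\Sym^2_+$ and to $\R^2_+$. If $j\ge2$, or if $j=1$ and $i\ge2$, then $\Sym^2_+\times\R^2_+$ is isomorphic to a section of $K$, contrary to Theorem~\ref{th:s2}. If $j=0$, then $i\le4$, because $\COP(\R^i_+)$ is not a shadow for $i\ge5$ \cite[Corollary~3.18]{BKT22}. The cases that remain are those in (c).

\smallskip\noindent\underline{\textbf{(c) yields (b).}}
By Diananda's theorem \cite{Dia62}, a form in $\COP(\R^n_+)$ with $n\le4$ is the sum of a positive semidefinite form and a nonnegative combination of the products $x_ix_j$. Both parts become sums of squares when $x_i=y_i^2$.

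By Lemma~\ref{lem:sz}, every form in $\COP(\R_+\times\Lor^n)$ can be written as
\begin{equation}\label{eq:sz}
q(\tau,x)=P(\tau,x)+\mu J(x)+\tau\ip{a}{x},\qquad P\succeq0,\quad\mu\ge0,\quad a\in\Lor^n .
\end{equation}
Substitute $\tau=\eta^2$ and $x=y\circ y=(\|y\|^2,2y_0\bar y)$. Then $J(x)=J(y)^2$, and $\ip{a}{y\circ y}$ is a nonnegative quadratic form in $y$. So each term of \eqref{eq:sz} is a sum of squares. The case $K=\Lor^n$ follows by taking $q$ independent of $\tau$ and setting $\tau=0$.

\smallskip\noindent\underline{\textbf{(b) yields (a).}}
The quartic forms that are sums of squares make up a shadow. Under (b), $\COP(K)$ is the preimage of this shadow under the linear map $q\mapsto q(y\circ y)$.
\end{proof}

\begin{remark}
Let $K$ be a symmetric cone not listed in (c). The closure of a shadow is a shadow, so every shadow contained in $\COP(K)$ omits some form that is strictly positive on $K\setminus\{0\}$. In particular, no level of any hierarchy of semidefinite inner approximations is exact, even up to closure. By duality, the completely positive cone generated by $\{xx^\top:x\in K\}$ is a shadow in exactly the cases listed in (c).
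\end{remark}

\subsection{An Application: Trust-Region Subproblems with Two Cuts}\label{sec:trs}

Given affine functions $\ell_1,\ell_2$ on $\R^n$, consider the minimization of an arbitrary quadratic function over
\begin{equation}\label{eq:trs}\tag{TRS-2}
S:=\{x\in\R^n:\ \|x\|\le1,\ \ell_1(x)\ge0,\ \ell_2(x)\ge0\}.
\end{equation}
This is a linear problem over the lifted convex hull $\mathcal C(S):=\operatorname{conv}\{(x,xx^\top):x\in S\}$. Exact semidefinite formulations are known for one cut \cite{SZ03}, for parallel cuts \cite{BA13}, and for cuts that do not intersect in the ball \cite{BY15}. When the cuts cross, the relaxation used in those papers can have a gap. In dimension four and higher, no other semidefinite formulation of $\mathcal C(S)$ can close it.

\begin{theorem}\label{th:trs}
Let $n\ge4$. Suppose that $\ell_1$ and $\ell_2$ have linearly independent gradients and a common zero in the open unit ball. Then $\mathcal C(S)$ is not a spectrahedral shadow.
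\end{theorem}

\begin{proof}
Homogenize $\ell_1,\ell_2$ to linear forms on $\R^{n+1}$, and let $K:=\{x\in\Lor^{n+1}:\ell_1(x)\ge0,\ \ell_2(x)\ge0\}$. Then $\COP(K)$ is the cone of affine functions that are nonnegative on $\mathcal C(S)$. By duality, it suffices to show that $\COP(K)$ is not a shadow.

The subspace $E_1:=\ker\ell_1\cap\ker\ell_2$ has dimension $n-1\ge3$ and meets the interior of $\Lor^{n+1}$. Its $J$-orthogonal complement $E_2$ is therefore a plane on which $J$ is negative definite. The functions $s=(\ell_1,\ell_2)$ are coordinates on $E_2$, and we write $J=-\nu(s)$ there. Choose a three-dimensional subspace $E_0\subseteq E_1$ that meets the interior of $\Lor^{n+1}$. Identify $E_0$ with $\Sym^2$ so that $J=\det$ and $\Lor^{n+1}\cap E_0=\Sym^2_+$. In these coordinates, $K\cap(E_0\oplus E_2)=K_\nu$. The claim follows from Theorem~\ref{th:s2} and Lemma~\ref{lem:transfer}(i).
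\end{proof}

\section{Strong second-order conditions}\label{sec:s2nc}

We now apply the classification to \eqref{eq:nsdp}. We allow several constraints $C_j(x)\succeq0$, with $C_j:\R^n\to\Sym^{d_j}$ for $j=1,\dots,l$. A scalar inequality is the case $d_j=1$.

Fix $x$ and multipliers $\Lambda_j$ such that $C_j(x)\succeq0$, $\Lambda_j\succeq0$, and $\Lambda_jC_j(x)=0$. We consider objectives with $\nabla f(x)=\sum_jDC_j^*(\Lambda_j)$, all derivatives being taken at $x$. Let $V_j=[V_j'\ V_j'']$ be an orthonormal basis of the null space of $C_j(x)$, with $V_j'$ spanning the range of $\Lambda_j$. The number $r_j$ of columns of $V_j''$ is the complementarity gap of block $j$. We state s2NC in the form derived in the appendix of \cite{DW25} on stronger second-order conditions.

\begin{definition}[Strong second-order condition]\label{def:s2nc}
The \emph{critical cone} is
\[
\mathcal K:=\{z\in\R^n:\ V_j^\top DC_j[z]V_j'=0\ \text{ and }\ V_j''^\top DC_j[z]V_j''\succeq0\ \text{ for all }j\}.
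\]
Define the quadratic form
\[
\Theta(z):=\sum_j\Big(2\tr\big(DC_j[z]\,C_j(x)^\dagger DC_j[z]\,\Lambda_j\big)-\tr\big(\Lambda_jD^2C_j[z,z]\big)\Big),
\]
where $\dagger$ denotes the pseudoinverse. An objective with Hessian $M=\nabla^2f(x)$ satisfies s2NC if
\begin{equation}\label{eq:s2nc}\tag{s2NC}
z^\top Mz+\Theta(z)\ge0\qquad\text{for all }z\in\mathcal K .
\end{equation}
We write $\mathcal H$ for the set of all such $M\in\Sym^n$. \emph{Transversality} holds if the map $z\mapsto(V_j^\top DC_j[z]V_j)_j$ is onto the product of the corresponding spaces of symmetric matrices.
\end{definition}

The interior of $\mathcal H$ consists of the Hessians for which \eqref{eq:s2nc} is strict on $\mathcal K\setminus\{0\}$. This is the second-order sufficient condition, and it implies that $x$ is a strict local minimizer \cite{BS00}.

\begin{theorem}\label{th:s2nc}
If the list of nonzero gaps $r_j$ consists of at most four ones, of a single two, or of a two and a one, then $\mathcal H$ is a spectrahedral shadow. In every other case, provided that transversality holds, no spectrahedral shadow $\mathcal T$ satisfies $\operatorname{int}\mathcal H\subseteq\mathcal T\subseteq\mathcal H$. In particular, for a single constraint satisfying transversality, $\mathcal H$ is a spectrahedral shadow if and only if $r\le2$.
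\end{theorem}

\begin{proof}
The set $\mathcal H$ is a translate of $\COP(\mathcal K)$. Let $K:=\prod_j\Sym^{r_j}_+$. The gap patterns listed in the theorem are exactly those for which $K$ is $\{0\}$ or one of the cones in Theorem~\ref{th:class}(c). On the subspace where $V_j^\top DC_j[z]V_j'=0$ for all $j$, define
\[
B(z):=(V_j''^\top DC_j[z]V_j'')_j .
\]
Then $\mathcal K=B^{-1}(K)\cong\ker B\times(K\cap\range B)$.

\smallskip\noindent\underline{\textbf{The listed patterns.}}
Here $\COP(K)$ is a shadow. By the two parts of Lemma~\ref{lem:transfer}, so is $\COP(\mathcal K)$.

\smallskip\noindent\underline{\textbf{All other patterns.}}
Transversality makes $B$ onto, so $K$ is isomorphic to a section of $\mathcal K$. By Theorem~\ref{th:class} and Lemma~\ref{lem:transfer}(i), $\mathcal H$ is not a shadow. The set $\mathcal H$ is closed and convex, and its interior contains all large multiples of the identity. Any $\mathcal T$ as in the statement therefore has closure $\mathcal H$, so it cannot be a shadow either.
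\end{proof}

In the negative cases, consider any semidefinite feasibility test in which the Hessian enters affinely and which accepts only Hessians satisfying s2NC. The test must reject some strict local minimizer that satisfies the second-order sufficient condition. This holds whatever the size of the test, and however it depends on the constraints, on $x$, and on the multipliers. The next example shows the threshold in the simplest setting.

\begin{exm}
Minimize a quadratic form $h$ over $\Sym^d_+$, and consider the point $X=0$ with multiplier $\Lambda=0$. Transversality holds, and the gap is $d$. The weak condition is vacuous, and correspondingly $h(FF^\top)$ has zero gradient and Hessian at $F=0$. The strong condition says that $h\in\COP(\Sym^d_+)$, which here is equivalent to local minimality.

For $d=2$, the S-lemma shows that $0$ is a local minimizer exactly when $h-\mu\det$ is a positive semidefinite form for some $\mu\ge0$. For $d=3$, the forms $h$ with a local minimum at $0$ make up a convex cone of dimension $21$ that has no semidefinite representation of any size.
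\end{exm}

\section{Conclusion}\label{sec:conclusion}

Over a symmetric cone, copositivity has an exact semidefinite description only in the cases covered by the S-lemma and the theorems of Sturm--Zhang and Diananda. In those cases, squaring the variables already gives one. For a nonlinear semidefinite program with one transversal matrix constraint, the strong second-order condition therefore has such a description precisely when the complementarity gap is at most two. This gives a reason, independent of complexity assumptions, for the role of the weak condition in the theory of squared-variable formulations.

Without transversality, the critical cone can be any spectrahedral cone, and we have not classified those. Theorem~\ref{th:trs} also leaves open the trust-region problem with crossing cuts in dimensions two and three.

\appendix

\section{Proof of Lemma~\ref{lem:expand}}\label{app:A}

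We use the analytic Abhyankar--Jung theorem in the following form \cite{PR12}. Let a monic polynomial in $z$ have coefficients that are holomorphic near the origin in $(y,\tau)\in\mathbb C^k\times\mathbb C^2$. Suppose that its discriminant is a monomial in $\tau$ times a function that does not vanish at the origin. Then, for some $N\ge1$, the substitution $\tau=(t_1^N,t_2^N)$ makes the polynomial split into linear factors whose roots are holomorphic in $(y,t)$ near the origin.

\begin{proof}
The graphs of the $\phi_i$ are semialgebraic sets of dimension $k+2$ in $\R^{k+3}$. They therefore lie in the zero set of one nonzero squarefree polynomial $P(b,s,z)$, which must have degree $\kappa\ge1$ in $z$. Let $c(b,s)$ be its leading coefficient. The polynomial
\[
\tilde P(b,s,z):=c^{\kappa-1}P(b,s,z/c)
\]
is monic in $z$, and its discriminant $D(b,s)$ is a nonzero polynomial. Wherever $c\neq0$, the value $c\,\phi_i$ is a root of $\tilde P$. Moreover, the $\phi_i$ are continuous outside the zero set of some nonzero polynomial $c'(b,s)$.

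Write $c\,c'D=\sum_{i,j}\Delta_{ij}(b)s_1^is_2^j$. Let $j_0$ be the least $j$ that occurs, and let $a$ be the least $i$ with $\Delta_{ij_0}\ne0$. The substitution $s=(\tau_1,\tau_1^a\tau_2)$ turns $s_1^is_2^j$ into $\tau_1^{i+aj}\tau_2^j$. Every pair $(i,j)$ that occurs has $j\ge j_0$ and $i+aj\ge a+aj_0$. Hence
\[
c\,c'D=\tau_1^{a+aj_0}\tau_2^{j_0}\big(\Delta_{aj_0}(b)+\text{terms divisible by $\tau_1$ or $\tau_2$}\big).
\]
Choose $b^0$ with $\Delta_{aj_0}(b^0)\ne0$. By unique factorization, each of $c$, $c'$, and $D$ is then a monomial in $\tau$ times a polynomial that does not vanish at $(b,\tau)=(b^0,0)$.

Apply the Abhyankar--Jung theorem to $\tilde P$ with $y=b-b^0$. It gives an integer $N$ and roots $\xi_1,\dots,\xi_\kappa$ that are holomorphic in $(y,t)$, where $s=s(t)$ as in the lemma. For small $\rho$, none of $c$, $c'$, and $D$ vanishes on $U$. On $U$, therefore, the roots are pairwise distinct and $c\,\phi_i$ is continuous. Since $U$ is connected, $c\,\phi_i$ equals the same root $\xi_j$ throughout $U$.

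Finally, $c$ is a monomial in $t$ times a function that does not vanish at the origin. After decreasing $\rho$, the function $(t_1t_2)^e\xi_j/c$ is thus given by an absolutely convergent power series, for all large $e$. This series is real-valued on $U$, so its coefficients are real.
\end{proof}

\section{Copositive forms on $\R_+\times\Lor^n$}\label{app:B}

The following description is essentially that of Sturm and Zhang \cite{SZ03}. We prove it in the homogeneous form needed in Theorem~\ref{th:class}.

\begin{lemma}\label{lem:sz}
For $n\ge2$, every $q\in\COP(\R_+\times\Lor^n)$ has the form \eqref{eq:sz}.
\end{lemma}

\begin{proof}
The forms \eqref{eq:sz} make up a sum of three closed convex cones, all contained in the closed pointed cone $\COP(\R_+\times\Lor^n)$. This sum is therefore closed. Hence we may assume that $q$ is strictly positive on the nonzero points of $\R_+\times\Lor^n$.

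Let $q_0(x):=q(0,x)$. By the S-lemma \cite{PT07}, there is $\mu\ge0$ with $q_0-\mu J\succeq0$. Take the least such $\mu$, and put $q':=q-\mu J$. We claim that $q'\ge0$ on $\R_+\times\Lor^n$. This is clear if $\mu=0$.

If $\mu>0$, the null space of $q_0-\mu J$ contains a vector $v\ne0$ with $J(v)\le0$, since otherwise $\mu$ could be decreased. We have $q_0(v)=\mu J(v)$. If $J(v)=0$, then $v$ or $-v$ would be a zero of $q_0$ in $\Lor^n$, so in fact $J(v)<0$. For $x\in\Lor^n$, the line $x+\R v$ therefore meets $\Lor^n$ in a compact segment, and $J=0$ at its endpoints. For each $\tau\ge0$, the function $q'(\tau,\cdot)$ is affine along this segment and agrees with $q(\tau,\cdot)\ge0$ at the endpoints. This proves the claim.

Now $q'(1,\cdot)$ is convex and nonnegative on the self-dual cone $\Lor^n$, which has nonempty interior. Lagrangian duality gives $a\in\Lor^n$ with $q'(1,x)-\ip{a}{x}\ge0$ for all $x\in\R^n$. By homogeneity and continuity, the form $P(\tau,x):=q'(\tau,x)-\tau\ip{a}{x}$ is positive semidefinite.
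\end{proof}

\end{document}
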